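# Sharp limits on the minimaxity of truncated Bayes estimates of a normal mean with a common unknown variance

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Bayes estimate of a multivariate normal mean is often not minimax. Hodges and Lehmann (1952) proposed minimizing the Bayes risk under a bound on the maximum risk. In a tractable version of that problem, Berger (1982) found that one should use the Bayes rule until its shrinkage reaches twice that of the James–Stein rule, and cap the shrinkage there. DasGupta and Rubin (1986), henceforth DR, carried this truncated rule over to an unknown variance. They proved it minimax for several families of priors, among them normal mixtures whose components are close together. We determine how far apart the components may be, and show that just beyond that point minimaxity fails.

Let $X\sim N_p(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi^2_m$ be independent, with $p\ge3$ and $m\ge1$. The loss is $\|\delta-\theta\|^2/\sigma^2$, so an estimate is minimax exactly when its risk never exceeds $p$. Put
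$$U=\|X\|^2,\qquad n=m+2,\qquad c=\frac{2(p-2)}{m+2}.$$
The prior makes $\theta/\sigma$ independent of $\sigma$, with a spherically symmetric probability distribution $G$. It gives $\sigma^2$ the possibly improper density $e^{-a/\sigma^2}(\sigma^2)^{1-\beta}$, where $a\ge0$. We assume throughout that
$$\gamma=\tfrac12(p+m)+\beta-1>1 .$$
(In place of this exponent DR have $\alpha-2$, which is smaller by one. That only relabels $\beta$, and we compare results at equal exponents.)

The Bayes rule has the form $(1-\tau(V))X$, where $V=U/(S+2a)$. We write $\psi(v)=v\tau(v)$. The truncated rule is
$$\delta^*=\Big(1-\frac{\phi S}{U}\Big)X,\qquad \phi=\min\Big\{c,\ \frac{U\tau(V)}{S}\Big\}.\tag{1.1}$$
Let $\mathcal D_0^*$ be the class of rules $(1-\phi S/U)X$ with $0<\phi\le c$, with $\phi$ nondecreasing in $U/S$ for fixed $S$, and with $\phi$ nonincreasing in $S$ for fixed $U/S$. Its members are minimax (Strawderman (1973)). DR showed that whenever $\delta^*$ belongs to $\mathcal D_0^*$, it minimizes the posterior expected loss within that class.

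In a scale mixture of normals, $\theta/\sigma$ is $N_p(0,(b^{-1}-1)I)$ given $b$, and $b$ has a distribution $H$ on $(0,1]$. Let $\mathcal M_\rho$ be the set of $H$ carried by some interval $[b_0,\rho b_0]$ with $b_0>0$. We call $\rho$ the spread. DR proved that $\delta^*\in\mathcal D^*_0$ for finite mixtures with $\gamma(\rho-1)\le1$ (their Lemma 7), and for two equally weighted components with $\gamma^2(\rho-1)^4\le16\rho^3$ (their Lemma 8). They left open whether the second result extends to more components.

For $\mu>0$, define $r(\mu)>1$ by
$$\sqrt{r(\mu)}-\frac1{\sqrt{r(\mu)}}=2\,\frac{\sqrt\mu+1/\sqrt\mu}{\sqrt\gamma-1/\sqrt\gamma},\tag{1.2}$$
and put $\rho_B=r(\min\{1,c\})$ and $\rho_M=r(c)$. Our results are as follows.

**(i)** Let $a>0$, $m\ge2$ and $\tau>0$. The truncated rules for $G$ and for all its diffuse versions (defined in Section 2) are minimax *if and only if*
$$v\psi'(v)\{1+\psi(v)\}+\psi(v)\{c-\psi(v)\}\ge0\quad\text{whenever }\psi(v)<c.\tag{1.3}$$
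This is also the exact condition for the usual unbiased estimate of the risk to be at most $p$ (Theorem 1).

**(ii)** For $a>0$ and $m\ge2$, $\delta^*$ is minimax for every $H\in\mathcal M_\rho$ if and only if $\rho\le\rho_M$. For any $a$ and $m$, it lies in $\mathcal D_0^*$ for every $H\in\mathcal M_\rho$ if and only if $\rho\le\rho_B$. Beyond either threshold there is a counterexample with two components (Theorem 2). The question of DR has an affirmative answer.

**(iii)** For $a=0$, $\delta^*$ is minimax for every $H\in\mathcal M_{\rho_0}$, where
$$\frac{\rho_0-1}{\log\rho_0}=1+\frac{p-2}{p+m}.\tag{1.4}$$
This threshold is asymptotically sharp as $p,m\to\infty$ with $\beta$ fixed (Theorem 3).

**(iv)** For densities of $\theta/\sigma$ proportional to $\|\vartheta\|^{2\nu}e^{-\|\vartheta\|^2/2}$, DR could treat negative $\nu$ only in an unspecified neighbourhood of zero. If $\beta\le p/2+1$, the whole range $-p/2<\nu<0$ in which this density is integrable can be allowed (Theorem 4).

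**Example.** Take $p=m=5$ and $\gamma=5$, the numerical case in DR. Their two lemmas allow spreads of 1.2 and about 3.1. Here $\rho_B=\rho_M\approx6.88$. Up to this spread, every mixture gives a rule in $\mathcal D_0^*$. For any larger spread and any $a>0$, some two-component mixture gives a rule whose risk exceeds $p$ somewhere.

In contrast, let $m=p\to\infty$ with $\beta$ fixed. For every $a>0$ the largest permissible spread is $1+O(p^{-1/2})$, while for $a=0$ it tends to about 2.14.

The closest earlier work gives sufficient conditions. Efron and Morris (1976) relaxed the monotonicity condition of Baranchik (1970) by means of an unbiased estimate of risk. For equivariant rules their inequality reads
$$4v\psi'(1+\psi)+(m+2)\psi(c-\psi)\ge0.\tag{1.5}$$
Wells and Zhou (2008) and Maruyama and Strawderman (2009) obtained minimax generalized Bayes rules with nonmonotone shrinkage functions from particular hierarchical priors. The sufficiency half of (i) is a calculation of the Efron–Morris type. The necessity half, the three thresholds, and (iv) are new to our knowledge. Necessity is proved by letting $\sigma\to0$, which is possible because $\delta^*$ is not scale equivariant when $a>0$. Result (iii) covers rules that violate (1.5).

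## 2. Preliminary machinery and a criterion for minimaxity

Let $h(\|y\|^2)$ be the marginal density of $X/\sigma$.

**Lemma 1.** The Bayes rule is $(1-\tau(V))X$, where
$$\tau(v)=-2\,\frac{\int_0^\infty h'(vy)\,y^{\gamma-1}e^{-y/2}\,dy}{\int_0^\infty h(vy)\,y^{\gamma-1}e^{-y/2}\,dy}.\tag{2.1}$$
For a scale mixture of normals,
$$\tau(v)=\frac{\int b^{p/2+1}(1+bv)^{-\gamma}H(db)}{\int b^{p/2}(1+bv)^{-\gamma}H(db)}.\tag{2.2}$$

Proof: Given $\sigma$, the posterior mean of $\theta$ is $\{1+2h'(z)/h(z)\}X$ with $z=U/\sigma^2$. The posterior of $y=\sigma^{-2}$, weighted by the factor $y$ from the loss, has density proportional to $y^{\gamma-1}h(yU)e^{-y(S+2a)/2}$. Averaging and rescaling $y$ gives (2.1). For a mixture, $h(z)\propto\int b^{p/2}e^{-bz/2}H(db)$, which gives (2.2). ∎

Since $h$ comes from a Gaussian convolution, $h$, $h'$ and $h''$ are bounded. Thus $\tau$ is continuously differentiable on $[0,\infty)$. We assume from now on that $\tau$ is positive there, as it is for all mixtures.

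For $0<t\le1$, the *diffuse version* $G_t$ is the law of $(\vartheta+\sqrt{1-t}\,\xi)/\sqrt t$, where $\vartheta\sim G$ and $\xi\sim N_p(0,I)$ are independent. Passing to $G_t$ replaces $h(z)$ by $t^{p/2}h(tz)$. It therefore replaces $\tau(v)$ by $t\tau(tv)$ and $\psi(v)$ by $\psi(tv)$. For a mixture it multiplies $b$ by $t$, so the spread is unchanged. Let $\delta_t$ be the truncated rule for $G_t$.

Put $\omega(v)=-v\tau'(v)/\tau(v)$. Since $v\psi'=\psi(1-\omega)$, condition (1.3) says that
$$\omega(1+\psi)\le1+c\quad\text{whenever }\psi<c.\tag{2.3}$$
This condition is the same for every $G_t$.

Let $\Delta$ denote the risk minus $p$. We use the Poisson representation of James and Stein (1961). In units where $\sigma=1$, let $K$ be Poisson with mean $\|\theta\|^2/2$, and let $U$ be $\chi^2_{p+2K}$ given $K$. Then $E[f(U)\theta'X]=E[2Kf(U)]$. Hence, for any rule $(1-\phi S/U)X$ with bounded $\phi=\phi(U,S)$,
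$$\Delta=E\Big[\frac SU\big\{\phi^2S-2\phi\,(U-2K)\big\}\Big].\tag{2.4}$$

**Lemma 2.** Define $D=0$ where $\phi=c$, and
$$D=\tau(V)\Big[-(m-2)(c-\phi)+4\big\{\omega(V)(1+\psi(V))-1-c\big\}\Big]\tag{2.5}$$
where $\phi<c$. If $\omega$ is bounded above on $\{\psi<c\}$, then $\delta^*$ has $\Delta=E[D]$. The rule $\delta_c=(1-cS/U)X$ has $\Delta=0$.

Proof: Put $\eta=S/(S+2a)$. Where $\phi<c$, we have
$$\phi\eta=\psi(V)<c,\qquad U\phi_U=\phi(1-\omega),\qquad S\phi_S=\phi(\omega\eta-1).\tag{2.6}$$
The function $\phi$ is locally Lipschitz, and its derivatives vanish almost everywhere on $\{\phi=c\}$. So $U\phi_U$ is bounded below and $S\phi_S$ is bounded above. Integration by parts in $U$ and in $S$ gives
$$E\Big[\frac{S\phi}{U}(U-2K)\Big]=E\Big[\frac SU\{(p-2)\phi+2U\phi_U\}\Big],\qquad 
E\Big[\frac{S^2\phi^2}{U}\Big]=E\Big[\frac SU\{n\phi^2+4\phi S\phi_S\}\Big].$$
The boundary terms vanish because $\phi$ is bounded and $p\ge3$. The one-sided bounds and $E[S/U]<\infty$ justify passing to the limit from compact intervals. Therefore
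$$\Delta=E\Big[\frac SU\{-n\phi(c-\phi)+4\phi S\phi_S-4U\phi_U\}\Big].$$
Substituting (2.6) gives (2.5), and taking $\phi\equiv c$ gives the last assertion. ∎

We turn to necessity. Let $a>0$, and choose units so that $2a=1$. Define the open set
$$\Omega=\{(u,s)\in(0,\infty)^2:\ u\,\tau(u/(s+1))<cs\}.$$
The rule $\delta_t$ differs from $\delta_c$ exactly when $(tU,S)\in\Omega$. For $z>0$, define the Moreau envelope
$$J_t(z)=\min\Big\{\frac{(y-z)^2}{t}+s:\ y\ge0,\ (y^2,s)\in\overline\Omega\Big\}.\tag{2.7}$$

**Lemma 3.** If $\delta_t$ is minimax, then $z^{2c}J_t(z)$ is nondecreasing in $z$.

Proof: The function $J_t(z)-z^2/t$ is a finite infimum of affine functions, so $J_t$ is locally Lipschitz. If the conclusion fails, there is a point of differentiability $z$ at which
$$J_t'(z)<-2cJ/z,\qquad J=J_t(z).$$
Every minimizer $(y_0,s_0)$ in (2.7) satisfies $J_t'(z)=-2(y_0-z)/t$. Hence the minimizer is unique, $y_0>z$, and
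$$(y_0-z)/t>cJ/z\ge cs_0/y_0 .$$
By compactness there is an $\varepsilon>0$ such that
$$(y^2,s)\in\Omega\ \text{ and }\ (y-z)^2/t+s<J+2\varepsilon\quad\Longrightarrow\quad y(y-z)>tcs.\tag{2.8}$$

Fix $\theta$ with $\|\theta\|=z/\sqrt t$. For data $(x,s)$, put
$$Q=\|x-\theta\|^2+s,\qquad \Lambda=\|\delta_t-\theta\|^2-\|\delta_c-\theta\|^2 .$$
With $y=\sqrt t\,\|x\|$ we have $Q\ge(y-z)^2/t+s$, with equality when $x$ is a positive multiple of $\theta$.

Suppose that $Q<J+2\varepsilon$ and $(t\|x\|^2,s)\in\Omega$. Write $\delta_t=kx$ and $\delta_c=k_0x$, so that $k>k_0$. By (2.8), $k_0\|x\|>\|\theta\|$. Consequently
$$\Lambda=(k-k_0)\{(k+k_0)\|x\|^2-2x'\theta\}\ge2(k-k_0)\|x\|\,(k_0\|x\|-\|\theta\|)>0 .$$
Thus $\Lambda\ge0$ on $\{Q<J+2\varepsilon\}$, and $\Lambda>0$ on the nonempty open set
$$O=\{Q<J+\varepsilon,\ (t\|x\|^2,s)\in\Omega\}.$$

Since $\delta_c$ has risk $p$, the sign of $\Delta$ for $\delta_t$ is that of $\int\Lambda\,s^{m/2-1}e^{-Q/2\sigma^2}\,dx\,ds$. For $\sigma\le1$, this integral is at least
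$$e^{-(J+\varepsilon)/2\sigma^2}\int_O\Lambda\,s^{m/2-1}\,dx\,ds\;-\;e^{-(J+2\varepsilon)(\sigma^{-2}-1)/2}\int|\Lambda|\,s^{m/2-1}e^{-Q/2}\,dx\,ds .$$
The last integral is finite because both rules have finite risk. The displayed quantity is therefore positive for small $\sigma$, which contradicts minimaxity. ∎

**Lemma 4.** Let $a>0$. If $\delta_t$ is minimax along a sequence $t\downarrow0$, then (1.3) holds.

Proof: For $u>0$, put $\underline s(u)=\min\{s:(u,s)\in\overline\Omega\}$. The set is nonempty because $\tau$ is bounded near zero. We have $J_t(z)\le\underline s(z^2)$. So as $t\downarrow0$, the minimizers in (2.7) remain bounded and their first coordinates tend to $z$. It follows that $J_t(z)\to\underline s(z^2)$. By Lemma 3,
$$u^c\,\underline s(u)\ \text{ is nondecreasing.}\tag{2.9}$$

Change coordinates from $(u,s)$ to $(u,v)$, where $v=u/(s+1)$. Then $\Omega=\{u>B(v)\}$, where
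$$B(v)=\frac{cv}{c-\psi(v)}\ \text{ if }\psi(v)<c,\qquad B(v)=\infty\ \text{ otherwise}.$$
The function $B$ is continuous with values in $(0,\infty]$, and it satisfies $B(v)>v$ and $B(0+)=0$. Hence
$$\underline s(u)=\frac{u}{w(u)}-1,\qquad w(u)=\max\{v:B(v)\le u\}.$$

We claim that $B(v_1)<B(v_2)$ whenever $v_1<v_2$ and $B(v_2)<\infty$. Otherwise $u_0=\min_{v\ge v_1}B(v)$ is attained at some $v_3>v_1$. Then $w(u)<v_1$ for $u<u_0$, whereas $w(u_0)\ge v_3$. So $\underline s$ jumps downward at $u_0$, contrary to (2.9).

Thus $\{\psi<c\}$ is an interval beginning at zero. On it, $B$ is strictly increasing and $w(B(v))=v$. Putting $u=B(v)$ in (2.9) shows that
$$\frac{v^c\,\psi(v)}{\{c-\psi(v)\}^{1+c}}$$
is nondecreasing on this interval. Its logarithmic derivative is $c/v+c\psi'(1+\psi)/\{\psi(c-\psi)\}$, and (1.3) follows. ∎

**Theorem 1.** Let $a>0$, $m\ge2$ and $\tau>0$. The following are equivalent.

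(a) $\delta_t$ is minimax for every $t\in(0,1]$.

(b) $\delta_t$ is minimax along some sequence $t\downarrow0$.

(c) Condition (1.3) holds.

(d) The statistic $D$ in (2.5) is nonpositive almost everywhere.

Proof: Clearly (a) implies (b), and (b) implies (c) by Lemma 4. Condition (c), in the form (2.3), gives (d) and bounds $\omega$ above on $\{\psi<c\}$. It does the same for every $G_t$, so (a) follows from Lemma 2.

Finally, suppose (2.3) fails at $v$. Take $V=v$, with $\eta$ slightly larger than $\psi(v)/c$. Then $\phi$ is slightly smaller than $c$, and $D>0$ on an open set. So (d) implies (c). ∎

In particular, when $a>0$ and (1.3) fails at even one point, *every* sufficiently diffuse version of the prior gives a rule that is not minimax.

## 3. Normal mixture priors of bounded spread

Fix $v>0$. Let $E_v$ denote expectation under the law proportional to $b^{p/2}(1+bv)^{-\gamma}H(db)$, and put $\zeta=bv$. From (2.2),
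$$\psi=E_v\zeta,\qquad 
\omega=\frac\gamma\psi\operatorname{Cov}_v\Big(\zeta,\frac{\zeta}{1+\zeta}\Big)=\frac\gamma\psi\Big\{(1+\psi)\,E_v\frac1{1+\zeta}-1\Big\}\ge0.\tag{3.1}$$

**Lemma 5.** For a scale mixture of normals and any $a\ge0$, the following are equivalent: $\delta^*\in\mathcal D_0^*$; the function $\min\{c,\psi\}$ is nondecreasing; $\omega\le1$ on $\{\psi<c\}$.

Proof: By (3.1), $\tau$ is nonincreasing. For fixed $f=U/S$, the function $\phi=\min\{c,f\tau(f\eta)\}$ is therefore nonincreasing in $S$.

For fixed $S$, we have $\eta\phi=\min\{c\eta,\psi(V)\}$. Here $\eta$ ranges over $(0,1)$ if $a>0$, and equals 1 if $a=0$. In either case $\phi$ is nondecreasing in $U$ for all $S$ exactly when $\min\{c,\psi\}$ is nondecreasing. The last equivalence follows from $v\psi'=\psi(1-\omega)$. ∎

The next lemma finds the worst mixture at each level of $\psi$. Its first step is the chord argument familiar from the Kantorovich inequality.

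**Lemma 6.** Fix $\mu,\kappa>0$ and $\rho\ge1$. The inequality $\omega(v)\le\gamma/\kappa$ holds for all $H\in\mathcal M_\rho$ and all $v$ with $\psi(v)=\mu$ if and only if
$$\Big(\sqrt\rho-\frac1{\sqrt\rho}\Big)\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)\le2\Big(\sqrt\mu+\frac1{\sqrt\mu}\Big).\tag{3.2}$$
If (3.2) fails, the inequality fails for a two-point $H$ with atoms $b_0$ and $\rho b_0$.

Proof: The variable $\zeta$ has mean $\mu$ and lies in $[l,\rho l]$, where $l=b_0v$. Bounding the convex function $1/(1+\zeta)$ by its chord in (3.1) gives
$$\omega\le\frac{\gamma\,(\mu-l)(\rho l-\mu)}{\mu\,(1+l)(1+\rho l)}.\tag{3.3}$$
Equality holds when $H$ is carried by the two endpoints. Every $l\in(\mu/\rho,\mu)$ arises in this way: take $b_0\le1/\rho$ and $v=l/b_0$, and choose the two weights so that $E_v\zeta=\mu$. For other $l>0$, the right side of (3.3) is nonpositive.

The required condition is thus
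$$\rho(\mu+\kappa)\,l^2-(\kappa-1)\mu(1+\rho)\,l+\mu(1+\kappa\mu)\ge0\quad\text{for all }l>0 .$$
If $\kappa\le1$, both this and (3.2) hold. If $\kappa>1$, it is equivalent to
$$(\kappa-1)^2\mu(1+\rho)^2\le4\rho(\mu+\kappa)(1+\kappa\mu).$$
Since $(\mu+\kappa)(1+\kappa\mu)=\kappa(1+\mu)^2+\mu(\kappa-1)^2$, this becomes $(\kappa-1)^2\mu(\rho-1)^2\le4\rho\kappa(1+\mu)^2$, which is (3.2). ∎

**Theorem 2.**

(a) For any $a\ge0$ and $m\ge1$, $\delta^*\in\mathcal D_0^*$ for every $H\in\mathcal M_\rho$ if and only if $\rho\le\rho_B$.

(b) For $a>0$ and $m\ge2$, $\delta^*$ is minimax for every $H\in\mathcal M_\rho$ if and only if $\rho\le\rho_M$.

Above either threshold, the corresponding property fails for a mixture of two normals.

Proof: (a) By Lemma 5, we need (3.2) with $\kappa=\gamma$ for all $\mu\in(0,c)$. The infimum of $\sqrt\mu+1/\sqrt\mu$ over this interval is its value at $\min\{1,c\}$.

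(b) The class $\mathcal M_\rho$ is closed under passage to diffuse versions. By Theorem 1, all its members give minimax rules exactly when all satisfy (2.3). By Lemma 6, this is equivalent to (3.2) for all $\mu\in(0,c)$, with
$$\kappa=d(1+\mu),\qquad d=\gamma/(1+c).$$
For this $\kappa$,
$$\frac{\sqrt\kappa-1/\sqrt\kappa}{\sqrt\mu+1/\sqrt\mu}=\frac1{\sqrt d}\sqrt{\frac\mu{1+\mu}}\,\Big(d-\frac1{1+\mu}\Big).$$
This expression is increasing in $\mu$ wherever it is positive. The binding case is therefore $\mu\uparrow c$, where $\kappa\to\gamma>1$, and the condition is $\rho\le r(c)$.

If $\rho>r(c)$, Lemma 6 supplies a two-point $H$ violating (2.3). By Theorem 1, its sufficiently diffuse versions give rules that are not minimax. ∎

Lemma 6 also shows that $\psi$ is nondecreasing at *all* levels, for every $H\in\mathcal M_\rho$, exactly when
$$\rho\le r(1)=\Big(\frac{\sqrt\gamma+1}{\sqrt\gamma-1}\Big)^2,$$
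that is, when $\gamma(\rho-1)^2\le(\sqrt\rho+1)^4$. The hypothesis of Lemma 8 of DR is $\gamma(\rho-1)^2\le4\rho^{3/2}$, which is stronger. Their lemma therefore holds for any number of components and any weights.

If $m\ge2p-6$, then $c\le1$ and $\rho_B=\rho_M$. In that case, for $a>0$ and $m\ge2$, no method of proof can guarantee minimaxity over a larger spread than monotonicity does.

## 4. Normal mixture priors when $a=0$

Now $V=U/S$, and the rule is scale equivariant. For $m\ge2$ it is minimax whenever $\rho\le\rho_M$, by (2.3) and Lemma 2.

The inequality (1.5) cannot give more than this. If $\rho>\rho_M$, Lemma 6 with $\kappa=\gamma$ and $\mu=c$ gives a mixture and a point at which $\psi=c$ and $\psi'<0$. Then (1.5) fails just to the right of that point. To go further we work with the risk itself. Put
$$q=\frac{c}{2+c}=\frac{p-2}{p+m},\qquad L(R)=\frac{R-1}{\log R},\qquad g(v)=\min\{1,\psi(v)/c\}.$$

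**Lemma 7.** Let $N=p+m+2K$. Given $K$, let $Y$ be $\mathrm{Beta}(n/2,(N-n)/2)$, and put $Z=NY/n$. Then, with $g$ evaluated at $(1-Y)/Y$,
$$\Delta=-nmc(2+c)\,E\Big[\frac{(1-g)(Z-1+qZg)}{N-n}\Big].\tag{4.1}$$

Proof: Condition on $K$ in (2.4). The variables $U+S\sim\chi^2_N$ and $Y_0=S/(U+S)\sim\mathrm{Beta}(m/2,(N-m)/2)$ are independent. Since $2(p+m)=n(2+c)$, the conditional expectation is
$$E\Big[\frac{Y_0}{1-Y_0}\,\phi\,\{NY_0(\phi+2)-n(2+c)\}\Big].$$
Absorbing $Y_0/(1-Y_0)$ into the beta density turns this into
$$\frac{nm}{N-n}\,E\big[\phi\{Z(\phi+2)-(2+c)\}\mid K\big].$$
Put $\phi=cg$, and subtract $c(2+c)(Z-1)$ inside the expectation. The subtracted term has conditional mean zero, and the result is (4.1). ∎

**Lemma 8.** If $\tau(v')\le\rho_0\tau(v)$ whenever $v'<v$, then $\delta^*$ is minimax.

Proof: We first show that
$$\frac{q}{L(R)-1}\ge\frac{\rho_0}{R}\qquad(1<R\le\rho_0).\tag{4.2}$$
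The function $L$ is increasing, and $L(\rho_0)=1+q<2<L(e^{3/2})$. Hence $\rho_0<e^{3/2}$. Also
$$\frac d{ds}\Big[e^{-s}\{L(e^s)-1\}\Big]=e^{-s}\Big\{1-\frac{e^s-1-s}{s^2}\Big\}.$$
The fraction on the right increases with $s$ and is less than 1 at $s=3/2$. So $\{L(R)-1\}/R$ increases on $(1,\rho_0]$, which proves (4.2).

Now condition on $K$. Put $y_0=n/N$ and $M(y)=y^{n/2}(1-y)^{(N-n)/2}$. The density of $Y$, multiplied by $|y/y_0-1|$, is proportional to $|M'(y)|$. Pair each $y<y_0$ with the point $\bar y>y_0$ for which $M(\bar y)=M(y)$, and let $g$ and $\bar g$ be the corresponding values of $g$.

Using the common value of $M$ as the variable of integration, $E[(1-g)(Z-1+qZg)\mid K]$ is a positive multiple of
$$\int\Big\{g-\bar g+\frac{qy}{y_0-y}\,g(1-g)+\frac{q\bar y}{\bar y-y_0}\,\bar g(1-\bar g)\Big\}\,dM .$$
By (4.1), it suffices to prove that
$$\bar g-g\le A\,g(1-g),\qquad A=\frac{q}{y_0/y-1}.\tag{4.3}$$

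Let $R=\bar y(1-y)/\{y(1-\bar y)\}>1$. This is the ratio of the value of $V$ at $y$ to its value at $\bar y$. If $g=1$ or $R\ge\rho_0$, then $\bar g\le g$ and (4.3) holds. Otherwise the hypothesis gives $\bar g\le\rho_0g/R$.

The equation $M(\bar y)=M(y)$ says that
$$R^{y_0}=\frac{1-y}{1-\bar y}=1+(R-1)y .$$
Since $R^{y_0}-1\ge y_0\log R$, we obtain $y_0/y\le L(R)$. By (4.2), $A\ge\rho_0/R$, and so $\bar g\le Ag$. Finally, since $\bar g\le1$,
$$\bar g-g\le\bar g(1-g)\le Ag(1-g).\qquad∎$$

**Theorem 3.** Let $a=0$.

(a) For all $p\ge3$ and $m\ge1$, $\delta^*$ is minimax for every $H\in\mathcal M_{\rho_0}$.

(b) Fix $\beta$ and $\varepsilon>0$. If $p$ and $m$ are both sufficiently large, some mixture of two normals with spread $\rho_0+\varepsilon$ gives a rule $\delta^*$ that is not minimax.

Proof: By (2.2), $\tau$ takes values in $[b_0,\rho_0b_0]$. So (a) follows from Lemma 8.

For (b), it suffices to treat sequences along which $p,m\to\infty$ and $q\to q_\infty$. Then $\rho=\rho_0+\varepsilon$ tends to a limit $\rho_\infty$ with $L(\rho_\infty)>1+q_\infty$. Put
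$$w_*=1/(1+q_\infty),\qquad I(w)=w-1-\log w .$$
We have $I(\rho_\infty w_*)-I(w_*)=(\rho_\infty-1)w_*-\log\rho_\infty>0$. Since $I$ decreases on $(0,1]$, this forces $\rho_\infty w_*>1$. By continuity we can fix numbers such that
$$0<w_0<w_1<w_2<w_*\le1<w_3<\rho_\infty w_0,\qquad I(w_3)>I(w_0).$$

For the moment hold $p$ and $m$ fixed. Let $\sigma=1$ and $\lambda=\|\theta\|^2$. Give $H$ the atoms $b_0=ncw_0/\lambda$ and $\rho b_0$. Choose their weights so that the two atoms are equally likely under $E_v$ when $b_0v=cw_0/w_1$. These weights do not depend on $\lambda$.

As $\lambda\to\infty$ in (4.1), $N/\lambda\to1$ in probability, $Z$ converges in law to $W\sim\chi^2_n/n$, and $b_0(1-Y)/Y$ converges jointly to $cw_0/W$. Uniform integrability follows from
$$E[Z^2\mid K]\le1+2/n,\qquad E\Big[\frac{\lambda^2}{(N-n)^2}\Big]\le E\Big[\frac{2\lambda^2}{(K+1)(K+2)}\Big]\le8 .$$
Therefore
$$\lambda\Delta\to nmc(2+c)\,Ef(W),\qquad f(w)=\{1-g_\infty(w)\}\{1-w-qw\,g_\infty(w)\},\tag{4.4}$$
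where
$$g_\infty(w)=\min\Big\{1,\ \frac{w_0}{w}\big(1+(\rho-1)\pi(w)\big)\Big\}.$$
Here $\pi(w)$ is the probability of the atom $\rho b_0$ under $E_v$ at $b_0v=u=cw_0/w$. It satisfies $\pi(w_1)=1/2$ and
$$\frac{d}{d\log w}\log\frac{\pi}{1-\pi}=\frac{\gamma(\rho-1)u}{(1+u)(1+\rho u)}.$$

Now let $p,m\to\infty$. On $[w_0,w_3]$ this derivative is at least a constant times $\gamma c/(1+c)^2$. That quantity has the order of $pm/(p+m)$, so it tends to infinity. Thus $\pi\to0$ uniformly on a fixed nondegenerate closed interval $T\subset(w_0,w_1)$, and $\pi\to1$ uniformly on $[w_2,w_3]$. Eventually, therefore:

- $f\ge0$ on $(0,w_2]$, since $(1+q)w_2<1$;
- $f$ exceeds a fixed positive constant on $T$;
- $f=0$ on $[w_2,w_3]$, since $g_\infty=1$ there;
- $f(w)\ge-2w$ for $w>w_3$.

The density of $W$ is proportional to $w^{-1}e^{-nI(w)/2}$. So $Ef(W)$ is at least a positive multiple of
$$C_1e^{-nI(w_0)/2}-C_2e^{-nI(w_3)/2},$$
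with positive constants $C_1,C_2$ free of $p$ and $m$. This is eventually positive. For each such pair $(p,m)$, (4.4) gives $\Delta>0$ when $\lambda$ is large. ∎

## 5. Priors with a pole at the origin

Let $G$ have density proportional to $\|\vartheta\|^{2\nu}e^{-\|\vartheta\|^2/2}$, where $-p/2<\nu<0$. Put $d=p/2$ and $\epsilon=\nu+d$, so that $0<\epsilon<d$. Expanding the convolution in powers of $z$ gives
$$h(z)\propto e^{-z/2}\,{}_1F_1(\epsilon;d;z/4).\tag{5.1}$$
By Euler's integral for ${}_1F_1$, this is the marginal of a normal scale mixture with $1/2<b<1$. Hence Lemma 5 applies.

**Lemma 9.** Put $u(z)=-zh'(z)/h(z)$. For each $\ell\in(0,p-2]$ there is a $z_\ell$ such that $u\le\ell$ on $(0,z_\ell)$ and $u\ge\ell$ on $(z_\ell,\infty)$.

Proof: Put $y=z/4$, $F(y)={}_1F_1(\epsilon;d;y)$ and $k=yF'/F>0$. Then $u=2y-k$. Kummer's equation $yF''+(d-y)F'=\epsilon F$ gives
$$y\,\frac{du}{dy}=(2-\epsilon)y+k(k+d-1-y).$$
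At any root of $u=\ell$ we therefore have $y>\ell/2$ and
$$\frac{du}{dy}=2-\epsilon+\Big(2-\frac\ell y\Big)(y+d-1-\ell).$$
Since $\ell\le2(d-1)$, both factors in the product are positive and strictly increasing for $y>\ell/2$.

Now $u(0)=0$, and $u(z)\ge z/4$ because $b>1/2$. So there is a first root, and the derivative there is nonnegative. At every later root the derivative is strictly positive. Thus, once $u$ exceeds $\ell$, it cannot return to $\ell$. ∎

**Theorem 4.** Let $-p/2<\nu<0$, $a\ge0$, and $1<\gamma\le p+m/2$; the upper bound is the condition $\beta\le p/2+1$. Then $\delta^*\in\mathcal D_0^*$. In particular, $\delta^*$ is minimax and minimizes the posterior expected loss within $\mathcal D_0^*$.

Proof: Put
$$A_0=\int_0^\infty h(vy)y^{\gamma-2}e^{-y/2}\,dy,\qquad A_1=\int_0^\infty u(vy)h(vy)y^{\gamma-2}e^{-y/2}\,dy .$$
Integrating the denominator of (2.1) by parts gives $\psi=A_1/\{(\gamma-1)A_0-A_1\}$, with a positive denominator. Fix $\mu\in(0,c]$ and put $\ell=(\gamma-1)\mu/(1+\mu)$. The assumption on $\gamma$ gives $\ell\le p-2$.

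The sign of $\psi(v)-\mu$ is that of $A_1-\ell A_0$, and hence that of
$$\int_0^\infty\{u(z)-\ell\}\,h(z)\,z^{\gamma-2}e^{-(z-z_\ell)/2v}\,dz .$$
By Lemma 9, the integrand is nondecreasing in $v$ for every $z$. (This is the single-crossing argument of Karlin (1968).) So once $\psi$ reaches $\mu$, it never falls below $\mu$. As this holds for all $\mu\in(0,c]$, the function $\min\{c,\psi\}$ is nondecreasing, and Lemma 5 completes the proof. ∎

## 6. A numerical comparison and some remarks

Table 1 lists the thresholds for $\beta=2$. The column $1+1/\gamma$ is the spread allowed by DR for an arbitrary finite mixture.

**Table 1: Permissible spread of a normal scale mixture**

| $p$ | $m$ | $1+1/\gamma$ | $\rho_B$ (exact, for $\mathcal D_0^*$) | $\rho_M$ (exact, $a>0$) | $\rho_0$ (sufficient, $a=0$) |
|---|---|---|---|---|---|
| 10 | 10 | 1.09 | 3.47 | 3.51 | 1.89 |
| 20 | 10 | 1.06 | 2.78 | 3.21 | 2.40 |
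| 100 | 20 | 1.02 | 1.67 | 2.32 | 2.99 |
| 100 | 100 | 1.01 | 1.49 | 1.52 | 2.12 |
| 1000 | 1000 | 1.00 | 1.13 | 1.14 | 2.14 |

When $a=0$ and $m\ge2$, the larger of the last two entries may be used. As $p,m\to\infty$ with $\beta$ fixed, (1.2) shows that $\rho_M-1$ has the order of $\min(p,m)^{-1/2}$. On the other hand, $\rho_0$ stays away from 1 as long as $m=O(p)$. The threshold $\rho_M$ does not depend on the value of $a>0$, so choosing $a$ small does not recover the range available at $a=0$.

The thresholds describe the worst mixture of a given spread. Particular mixtures can do better, as the priors of Theorem 4 show: they have spread 2 in every dimension.

Three matters are not settled here. The sufficiency argument in Theorem 1 uses $m\ge2$, although the necessity argument does not. For $a=0$, we have identified the threshold only asymptotically. Finally, our counterexamples show that the risk exceeds $p$, but we have not determined the largest possible excess.
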